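\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=2.8cm]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem*{mainresult}{Main Result}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\ex}{\mathrm e}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\eps}{\varepsilon}
\newcommand{\clS}{\mathcal S}
\newcommand{\clU}{\mathcal U}

\begin{document}

\title[Stabilization of obstacle problems below the linear data rate]{Stabilization of parabolic obstacle problems without measurements and below the linear data rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask how much information on the state is needed to stabilize a parabolic obstacle problem with Dirichlet boundary conditions to a given trajectory in $L^2$. The control is a scalar input of unrestricted amplitude times one fixed unbounded actuator, which vanishes outside a prescribed open set $\omega$. For time dependent coefficients and obstacles, and for an arbitrary target, a single open-loop input stabilizes all solutions at any rate $\mu$ below a spectral threshold given by the complement of $\omega$.

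We then study the minimal data rate for local stabilization at an arbitrary rate $\mu$. Here the operator is self-adjoint and time independent, the controlled and uncontrolled regions are Lipschitz, and the target stays at a positive distance from the obstacle. Let $\lambda_j$ be the Dirichlet eigenvalues of the uncontrolled region. In dimension one the minimal data rate equals $\sum_j(\mu-\lambda_j)^+$. In dimension $d\ge2$ it lies between the first term of this sum and the sum of the first $k$ terms, with $k$ independent of $\mu$. Thus it grows linearly in $\mu$, whereas the equation without the obstacle requires at least the order $\mu^{1+d/2}$.
\end{abstract}

\maketitle

\section{Introduction}
Let $\Omega\subset\R^d$ be a bounded domain with boundary $\Gamma$, and let $L=L(t)=-\Delta+a+b\cdot\nabla$. We consider the controlled obstacle problem
\begin{subequations}\label{sys}
\begin{align}
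&\dot w+Lw+\xi=f+u(t)\Psi,\qquad w\le\psi,\quad \xi\ge0,\quad \xi\,(\psi-w)=0,\\
&w|_\Gamma=0,\qquad w(0)=w_\circ .
\end{align}
\end{subequations}
The actuator $\Psi\in L^2(\Omega)$ vanishes outside an open set $\omega\subset\Omega$, and the input $u$ is real valued. The target is a solution $y$ of the same problem with $u=0$ and initial state $y_\circ$. Initial states always lie below $\psi(0)$, and $\|\cdot\|$ is the norm of $L^2(\Omega)$.

Kr\"oner, Rautenberg, and Rodrigues \cite{KRR} showed on rectangular domains that, for every $\mu>0$, a linear feedback acting through finitely many indicator functions achieves
\begin{equation}\label{KRRest}
\|w(t)-y(t)\|\le \ex^{-\mu t}\|w_\circ-y_\circ\|.
\end{equation}
Their argument discards the obstacle term, which has a favorable sign. That term, however, acts as a feedback of its own. It depends on the state, it damps differences of solutions, and it needs no sensor. We ask how much of the controller's work can be handed over to it.

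The standard measure of that work is the data rate. A \emph{coder--controller} has a sampling period $\tau>0$ and an alphabet of $N\ge1$ symbols. At the times $\tau,2\tau,\dots$ the coder, which observes $w$, sends one symbol. On $[n\tau,(n+1)\tau]$ the controller applies a square integrable input determined by the first $n$ symbols. Both know the equation and the target. The data rate is $\tau^{-1}\log N$, and $N=1$ means open-loop control.

We call $R$ \emph{achievable} for $\mu>0$ if there are $C,\rho_0>0$ such that, for every $\rho\in(0,\rho_0]$, some coder--controller of data rate at most $R$ guarantees
\begin{equation}\label{goal}
\|w(t)-y(t)\|\le C\rho\,\ex^{-\mu t}\quad\text{for all } t\ge0,\quad\text{whenever }\|w_\circ-y_\circ\|\le\rho .
\end{equation}
Let $R(\mu)$ be the infimum of the achievable rates.

Suppose that $b=0$ and $a=a(x)$, and let $\alpha_1\le\alpha_2\le\cdots$ be the Dirichlet eigenvalues of $L$ in $\Omega$. Without an obstacle, the classical volume argument shows that no choice of actuators permits a data rate below
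\begin{equation}\label{Rlin}
R_{\rm lin}(\mu)\coloneqq\sum_j(\mu-\alpha_j)^+ .
\end{equation}
By Weyl's law this grows like $\mu^{1+d/2}$. If the target stays away from the obstacle, then \eqref{sys} is linear in an $L^\infty$ neighborhood of the target, and one might expect the same bound. We show that it fails.

\subsection{Main result}
The threshold $\mu_*(\omega)\le+\infty$ below is defined in \eqref{mustar}. In the setting of part (ii) it equals $\lambda_1$.

\begin{mainresult}
Let $\omega\subset\Omega$ be open and nonempty, and let Assumption~\ref{A:data} hold. There is an actuator $\Psi\in\bigcap_{p<\infty}L^p(\Omega)$ with the properties below. It is positive in $\omega$, zero elsewhere, arbitrarily close to $1_\omega$ in $L^2(\Omega)$, and independent of $a,b,f,\psi$, and $y$.

{\rm(i)} Let $0<\mu<\mu_*(\omega)$ and $\rho,\eps>0$. For every target $y$ there is one input $u$, independent of $w_\circ$, such that
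\begin{equation}\label{openloop}
\|w(t)-y(t)\|\le\ex^{-\mu t}\bigl(\|w_\circ-y_\circ\|+\eps\bigr)\quad\text{for all }t\ge0,\quad\text{whenever }\|w_\circ-y_\circ\|\le\rho .
\end{equation}
With the same input, $\|w(t)-y(t)\|=O(\ex^{-\mu t})$ for every initial state.

{\rm(ii)} Suppose in addition that $b=0$, $a=a(x)$, $\inf(\psi-y)>0$, and that $\omega$ and $D=\Omega\setminus\overline\omega\ne\emptyset$ have Lipschitz boundaries. Let $\lambda_1\le\lambda_2\le\cdots$ be the Dirichlet eigenvalues of $L$ in $D$. Then, for every $\mu>0$,
\begin{align}
R(\mu)&=\sum_{j}(\mu-\lambda_j)^+&&\text{if }d=1,\label{main1}\\
(\mu-\lambda_1)^+\le R(\mu)&\le\sum_{j=1}^{k}(\mu-\lambda_j)^+&&\text{if }d\ge2.\label{main2}
\end{align}
Here $k=\min\{j\mid\lambda_j>\sigma\}$, where $\sigma$ is the second Dirichlet eigenvalue of $L$ in any one connected component of $\omega$.
\end{mainresult}

For the control regions of \cite{KRR}, $\mu_*(\omega)$ tends to infinity with the number of subdomains. There are also open sets of arbitrarily small measure with $\mu_*(\omega)=+\infty$; see Remark~\ref{R:regions}. So (i) recovers \eqref{KRRest}, up to $\eps$, with no measurement at all.

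By (ii), the threshold in (i) cannot be raised in general. In dimension $d\ge2$, at most $k$ modes cost any information, however large $\mu$ is. If $\lambda_1>\sigma$, then $R(\mu)=(\mu-\lambda_1)^+$ exactly. The lower bounds hold even for arbitrary distributed controls in $\omega$.

The mechanism is as follows. The actuator has tall thin ridges. A rapidly oscillating input drives them against the obstacle while hardly moving the state in $L^2$. Diffusion spreads the effect of these contacts, and the state behaves as if the obstacle had been lowered inside $\omega$ to a level of our choice. This erases the unknown error on any part of $\omega$. For $d\ge2$, selective erasure does more. It stores a positive and a negative part of the error in two interlaced cavities, and later releases them so that they cancel the rest. On an interval the cavities cannot be interlaced, and total positivity rules out such a gain.

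The results have two limitations. First, the inputs have large amplitude and high frequency, unlike the decaying inputs of \cite{KRR}. Large inputs are unavoidable for going below \eqref{Rlin}; see Remark~\ref{R:large}. Second, for $d\ge2$, $k>1$, and $\mu>\lambda_2$, we do not determine the exact value of $R(\mu)$. We do show that $k$ cannot be replaced by a number independent of $\omega$.

\subsection{Previous literature}
The closest work is \cite{KRR}, which builds on the oblique projection feedbacks of Kunisch and Rodrigues \cite{KR}. Approximate controllability of obstacle problems was studied by D\'iaz \cite{Diaz}. Bounds on the complexity of the uncontrolled dynamics, in the form of finite-dimensional attractors, were obtained by Segatti and Zelik \cite{SZ} and by Pra\v z\'ak, Priyasad, and Zelina \cite{PPZ}.

For finite-dimensional linear systems, formulas of the type \eqref{Rlin} are known as the data rate theorem; see Nair and Evans \cite{NE}, Tatikonda and Mitter \cite{TM}, and Colonius \cite{Col}. For smooth nonlinear systems whose state and input remain near an equilibrium, the minimal rate is that of the linearization \cite{NEMM}. Our quantization and volume counting follow these works. We know of no earlier data rate theorem for parabolic variational inequalities.

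Several of the ideas we use come from elsewhere. Open-loop stabilization by fast oscillations is the subject of vibrational control; see Meerkov \cite{Mee} and, for parabolic equations, Bentsman and Hong \cite{BH}. The use of contact to remove uncertainty appears in the sensorless manipulation of Erdmann and Mason \cite{EM}. That constraints on sets of tiny volume can have a macroscopic effect is familiar from homogenization \cite{CM}. We also use Kato's product formula \cite{Kato}, a unique continuation argument of Lin \cite{Lin}, and the determinant method of Karlin and McGregor \cite{KM}.

\medskip
Section~\ref{S:prelim} collects the assumptions and basic estimates. The actuator is built in Section~\ref{S:act}. Part (i) of the Main Result is proved in Section~\ref{S:open}. The upper and lower bounds of part (ii) are proved in Sections~\ref{S:upper} and~\ref{S:lower}.

\medskip
\textbf{Notation:} We write $L^2=L^2(\Omega)$, with scalar product $(\cdot,\cdot)$, and $V=H^1_0(\Omega)$, with the $H^1$ norm. The operator norm on $L^2$ is also denoted by $\|\cdot\|$. We set $W(I;X,Y)=\{v\in L^2(I;X)\mid\dot v\in L^2(I;Y)\}$ and abbreviate $L^p(I;X)$ to $L^pX$ when $I$ is clear. Further, $v^\pm=\max\{\pm v,0\}$, and $1_G$ is both an indicator function and the operator of multiplication by it. The singular values of a compact operator $U$ are $s_1(U)\ge s_2(U)\ge\cdots$, so that $s_{n+1}(U)$ is the distance from $U$ to the operators of rank at most $n$. Functions on subsets of $\Omega$ are extended by zero.

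\section{Assumptions and basic estimates}\label{S:prelim}

\subsection{Assumptions on the data}
The first assumption is in force throughout.

\begin{assumption}\label{A:data}
The set $\Omega$ is bounded, open, and connected, and it is of class $C^2$ or a convex polyhedron. The coefficients $a$ and $b$ are bounded and measurable on $\Omega\times(0,\infty)$. For every $T>0$ we have $f\in L^2((0,T);L^2)$ and $\psi\in W((0,T);H^2,L^2)$. Moreover $\psi|_\Gamma\ge0$, $y_\circ\in L^2$, and $y_\circ\le\psi(0)$.
\end{assumption}

With $\kappa\coloneqq\|a\|_{L^\infty}+\frac12\|b\|_{L^\infty}^2$ we have
\begin{equation}\label{garding}
\langle L(t)v,v\rangle\ge\tfrac12\|\nabla v\|^2-\kappa\|v\|^2,\qquad v\in V.
\end{equation}
Fix a form $\ell(v)=\nu\|\nabla v\|^2+(a_0v,v)$, with $\nu>0$ and $a_0\in L^\infty(\Omega)$, such that $\langle L(t)v,v\rangle\ge\ell(v)$ for almost all $t$. The right-hand side of \eqref{garding} is always a possible choice. If $b=0$ and $a=a(x)$, we take $\ell(v)=\langle Lv,v\rangle$. For open $O\subset\Omega$ set
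\begin{equation}\label{mustar}
\mu_*(O)\coloneqq\inf\{\ell(v)\mid v\in V,\ \|v\|=1,\ v=0\text{ a.e. in }O\},\qquad\inf\emptyset=+\infty .
\end{equation}

The second assumption is used only in Sections~\ref{S:upper} and~\ref{S:lower}.

\begin{assumption}\label{A:gap}
We have $b=0$, $a=a(x)$, and $\psi-y\ge c_0$ for a constant $c_0>0$. The open sets $\omega$ and $D=\Omega\setminus\overline\omega$ are nonempty and have Lipschitz boundaries. For $d=1$ this means that each is a finite union of intervals with disjoint closures.
\end{assumption}

\subsection{The equation for the error}
We use the following well-posedness result, with a general forcing $g$ in place of $u\Psi$.

\begin{lemma}[see {\cite[Sect.~2]{KRR}}]\label{L:wp}
Let $0\le s<T$, $g\in L^2((s,T);L^2)$, and $w(s)\in L^2$ with $w(s)\le\psi(s)$. The obstacle problem with right-hand side $f+g$ has a unique solution $w\in W((s,T);V,V')$ with multiplier $\xi\in L^2((s,T);L^2)$. If $w(s)\in V$, then $w\in W((s,T);H^2,L^2)$. For fixed $g$ and $t>s$, the map $w(s)\mapsto w(t)$ sends bounded sets of $L^2$ to bounded sets of $V$.
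\end{lemma}

The bound on $\xi$ comes from testing the Moreau--Yosida approximation with its penalty term, and it does not depend on $w(s)$. The last two assertions then follow from linear parabolic regularity.

Let $\xi_y$ be the multiplier of the target, and put
\[
z\coloneqq w-y,\qquad\gamma\coloneqq\psi-y\ge0 .
\]
Then $\gamma$ is continuous in $L^2$, it belongs to $W((s,T);H^2,L^2)$ for $0<s<T$, and
\begin{equation}\label{err}
\dot z+Lz+\xi=\xi_y+g,\qquad z\le\gamma,\quad\xi\ge0,\quad\xi\,(\gamma-z)=0,\qquad z|_\Gamma=0 .
\end{equation}
From now on a \emph{solution} is a solution of \eqref{err}. Note that $z=0$ is a solution for $g=0$.

Let $\clU(t,s)$ be the evolution operator of $\dot v+Lv=0$, $v|_\Gamma=0$. It preserves positivity, and $\|\clU(t,s)\|\le\ex^{\kappa(t-s)}$. We shall use the standard energy estimate for positive parts. Suppose that $v\le0$ on $\Gamma$ and $\langle\dot v+Lv,v^+\rangle\le(g_1,v^+)+\langle g_2,v^+\rangle$ on an interval $[s,T]$ of length at most one. Then
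\begin{equation}\label{energy}
\|v^+(t)\|\le C\bigl(\|v^+(s)\|+\|g_1\|_{L^1L^2}+\|g_2\|_{L^2V'}\bigr),
\end{equation}
with $C$ depending only on $\kappa$.

\begin{lemma}\label{L:comp}
Let $z,\tilde z$ be solutions with forcings $g,\tilde g$. For $t\ge s$,
\begin{equation}\label{stab}
\|z(t)-\tilde z(t)\|\le\ex^{\kappa(t-s)}\Bigl(\|z(s)-\tilde z(s)\|+\int_s^t\|g-\tilde g\|\dd t'\Bigr).
\end{equation}
If $g=\tilde g$, then, pointwise,
\begin{equation}\label{dom}
|z(t)-\tilde z(t)|\le\clU(t,s)\,|z(s)-\tilde z(s)| .
\end{equation}
\end{lemma}

\begin{proof}
Where $z>\tilde z$ we have $\tilde z<\gamma$, hence $\tilde\xi=0\le\xi$. By symmetry, $(\xi-\tilde\xi)(z-\tilde z)\ge0$ almost everywhere. Testing with $z-\tilde z$ gives \eqref{stab}. For \eqref{dom}, apply \eqref{energy} with $g_1=g_2=0$ to $\pm(z-\tilde z)-\clU(\cdot,s)|z(s)-\tilde z(s)|$.
\end{proof}

\subsection{Linear solutions that vanish initially on an open set}
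For a short time, such solutions decay almost as if they were held at zero on that set.

\begin{lemma}\label{L:short}
Let $O\subset\Omega$ be open and $0<\mu<\mu_*(O)$. There is $\tau_0>0$, depending only on $\Omega,O,\ell,\mu$ and a bound for $a$ and $b$, such that
\[
\|\clU(t,s)v_\circ\|\le\ex^{-\mu(t-s)}\|v_\circ\|,\qquad s\le t\le s+\tau_0,
\]
for all $s\ge0$ and all $v_\circ\in L^2$ vanishing in $O$.
\end{lemma}

\begin{proof}
There is an integer $j$ such that
\begin{equation}\label{ehrling}
\ell(v)-\mu\|v\|^2\ge j^{-1}\|v\|_V^2-j\|v\|_{H^{-1}(O)}^2,\qquad v\in V .
\end{equation}
Otherwise, counterexamples $v_j$ with $\|v_j\|=1$ would be bounded in $V$. A weak limit point would have norm one, vanish in $O$, and satisfy $\ell\le\mu$. This contradicts \eqref{mustar}.

Let $v(t)=\ex^{\mu(t-s)}\clU(t,s)v_\circ$. Then $\|\dot v\|_{V'}\le C\|v\|_V$. As $v(s)=0$ in $O$, we get $\|v(t)\|_{H^{-1}(O)}\le C\int_s^t\|v\|_V$. By the energy identity and \eqref{ehrling},
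\[
\|v(t)\|^2-\|v_\circ\|^2\le-2\bigl(j^{-1}-jC^2(t-s)^2\bigr)\int_s^t\|v\|_V^2\dd t' .
\]
Take $\tau_0=(jC)^{-1}$.
\end{proof}

\section{The actuator}\label{S:act}

\subsection{Construction}
Fix $\eps_0\in(0,1)$. Choose $\Psi_0\in C^\infty(\R^d)$, positive in $\omega$ and zero elsewhere, with $\|\Psi_0-1_\omega\|\le\eps_0$. Take a countable family of nonnegative functions in $C_c^\infty(\omega)$ that is dense in the nonnegative cone of $L^2(\omega)$. List it as $q_1,q_2,\dots$, with each member repeated infinitely often. Put $m_0=1$. For $n\ge1$ we make three choices, in the following order.

First choose $A_n\ge n$ such that $e_n\coloneqq\Psi_{n-1}/A_n$ satisfies $\|e_n\|_V\le1/n$.

Next choose a smooth $\vartheta_n\colon\R^d\to[0,1]$ that equals one on an open neighborhood $O_n$ of the hyperplanes $\{nx_1\in\mathbb Z\}$. Take its support so thin that
\[
\|A_nq_n\vartheta_n\|\le\eps_02^{-n}/m_{n-1},\qquad\|A_nq_n\vartheta_n\|_{L^n}\le2^{-n},
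\]
and set $\Psi_n\coloneqq\Psi_{n-1}+A_nq_n\vartheta_n$.

Finally choose an integer $m_n\ge\max\{n+1,m_{n-1}\}$ such that, for all coefficients with $|a|,|b|\le n$,
\begin{equation}\label{ridge}
\|\clU(t,s)v_\circ\|\le\ex^{-n(t-s)}\|v_\circ\|\quad\text{if }0\le t-s\le1/m_n\text{ and }v_\circ=0\text{ in }O_n\cap\Omega .
\end{equation}
This is possible by Lemma~\ref{L:short}, used with the form $\frac12\|\nabla v\|^2-(n+\frac12n^2)\|v\|^2$. Indeed, $\|\nabla v\|\ge\pi n\|v\|$ if $v\in V$ vanishes in $O_n\cap\Omega$, and $\frac12\pi^2n^2-n-\frac12n^2>n$.

We define $\Psi\coloneqq\lim_n\Psi_n$. This function belongs to every $L^p$ with $p<\infty$, is positive in $\omega$ and zero elsewhere, and satisfies $\|\Psi-1_\omega\|\le2\eps_0$. Its construction involves only $\Omega$, $\omega$, and $\eps_0$. Moreover,
\begin{equation}\label{zeta}
m_n\|\Psi-\Psi_n\|\le2^{-n},\qquad\zeta_n\coloneqq\Psi_n/A_n=q_n\vartheta_n+e_n,\qquad\|\zeta_n\|\to0 .
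\end{equation}

\subsection{Lowering the obstacle}
The next theorem says that a scalar input can replace $\gamma$, inside $\omega$, by any lower ceiling $h$, and can push the state against that ceiling. There is almost no overshoot in $L^2$.

\begin{theorem}\label{T:write}
Let $s,K,\eps>0$ and $\beta\ge0$. Let $h\in L^2$ satisfy $h\le\gamma(s)$, with equality outside $\omega$. For every sufficiently small $\delta>0$ there is a smooth input $u$ on $[s,s+\delta]$ with the following property. If $z$ is a solution with forcing $u\Psi$ and $\|z(s)\|_V\le K$, and if
\[
z_0\coloneqq z(s),\qquad z_1\coloneqq\min\{z_0+\beta\Psi,\,h\},
\]
then
\[
\|z(s+\delta)-z_1\|\le\eps,\qquad\|z(t)\|\le\bigl\|\max\{|z_0|,|z_1|\}\bigr\|+\eps\quad\text{on }[s,s+\delta].
\]
\end{theorem}

\begin{proof}
It suffices to obtain errors $C\eps$, where $C$ depends only on $\Omega$ and the bounds for $a,b$. We write $v\preceq\tilde v$ if $\|(v-\tilde v)^+\|\le C\eps$.

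\textbf{The input.} Choose a member $q$ of the dense family with $\|\gamma(s)-h-q\|\le\eps$. Choose $j$ such that $g_0\coloneqq\beta\Psi_j$ satisfies $\|g_0-\beta\Psi\|\le\eps$. With $\theta=(t-s)/\delta$, define
\[
Z(t)\coloneqq z_0+\theta g_0,\qquad\underline Z(t)\coloneqq\min\{Z(t),\ \gamma(t)-q-e_n\}.
\]
Both functions take values in $V$, because $\gamma\ge0$. Fix $\delta\le1$ so small that on $[s,s+\delta]$ the quantities
\[
\sup_t\|\gamma(t)-\gamma(s)\|,\quad\|\dot\gamma\|_{L^1L^2},\quad\|\xi_y\|_{L^2L^2},\quad\|Z\|_{L^2V},\quad\|\underline Z\|_{L^2V}
\]
are at most $\eps$, for all $n$ and all $\|z_0\|_V\le K$.

Let $n$ be large, with $q_n=q$ and $|a|,|b|\le n$. Put $t_i=s+i\delta/m_n$. Choose a smooth $p\colon[s,s+\delta]\to[0,1]$ that vanishes at both endpoints, equals one at $t_1,\dots,t_{m_n-1}$, and satisfies $\int|\dot p|\le2m_n$. Take its support so short that $\|pL\zeta_n\|_{L^2L^2}\le\eps$. The input is
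\[
u\coloneqq\beta/\delta+\dot p/A_n .
\]

By \eqref{zeta}, $u\Psi$ differs from $g_0/\delta+\dot p\,\zeta_n$ by at most $\eps+2^{1-n}$ in $L^1L^2$. By \eqref{stab} we may therefore assume that the forcing is $g_0/\delta+\dot p\,\zeta_n$. Since $\|\zeta_n\|\to0$, it is enough to prove the estimates for $\bar z\coloneqq z-p\zeta_n$. This function satisfies $\bar z(s)=z_0$ and
\begin{equation}\label{zbar}
\dot{\bar z}+L\bar z+\xi=g_0/\delta+G,\qquad\bar z\le\gamma-p\zeta_n,\qquad G\coloneqq\xi_y-pL\zeta_n .
\end{equation}
Here $\|G\|_{L^2L^2}\le2\eps$, and $\xi=0$ wherever the inequality in \eqref{zbar} is strict.

\textbf{Two barriers.} The function $v=\bar z-Z$ satisfies $\dot v+Lv\le G-LZ$ and $v(s)=0$. By \eqref{energy},
\begin{equation}\label{b1}
\bar z(t)\preceq z_0+\theta\beta\Psi .
\end{equation}
Now let $v=\underline Z-\bar z$, so that $v(s)\le0$. Where $v>0$ we have $\bar z<\gamma-q-e_n\le\gamma-p\zeta_n$, and thus $\xi v^+=0$. Since $g_0\ge0$, we also have $\partial_t\underline Z\le g_0/\delta+|\dot\gamma|$. So \eqref{energy} applies with $g_1=|\dot\gamma|-G$ and $g_2=L\underline Z$. For large $n$ it gives
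\begin{equation}\label{b2}
\min\{z_0+\theta\beta\Psi,\,h\}\preceq\bar z(t).
\end{equation}

\textbf{The ceiling.} Let $v=\bar z-\gamma+q$. Then $v\le0$ on $\Gamma$, $v^+\le q$, and
\[
\dot v+Lv\le F\coloneqq|g_0/\delta+G-\dot\gamma-L\gamma+Lq| .
\]
As $\delta$ is fixed, $\|F\|_{L^2L^2}$ is bounded independently of $n$. For $1\le i<m_n$, the constraint in \eqref{zbar} gives $v(t_i)\le q(1-\vartheta_n)$. Hence $v^+(t_i)$ vanishes in $O_n\cap\Omega$.

On $[t_i,t_{i+1}]$, compare $v$ with the linear solution with initial value $v^+(t_i)$ and forcing $F$. By \eqref{ridge},
\[
\|v^+(t)\|\le\ex^{-n(t-t_i)}\|v^+(t_i)\|+\ex^\kappa\int_{t_i}^t\|F\|\dd t' .
\]
We iterate this bound and use $n\delta/m_n\le1$. For $t\ge t_1$ we obtain
\[
\|v^+(t)\|\le\ex^{-n(t-t_1)}\|q\|+\ex^{1+\kappa}\int_{t_1}^t\ex^{-n(t-t')}\|F\|\dd t'
\le\ex^{1-n\theta\delta}\|q\|+\frac{\ex^{1+\kappa}}{\sqrt{2n}}\|F\|_{L^2L^2}.
\]
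Fix $\theta_0\in(0,1)$ with $\theta_0\beta\|\Psi\|\le\eps$. For large $n$, uniformly in $z_0$, it follows that
\begin{equation}\label{b3}
\bar z(t)\preceq h\qquad\text{if }\theta\ge\theta_0 .
\end{equation}

\textbf{Conclusion.} At $\theta=1$, the bounds \eqref{b1}--\eqref{b3} give the first assertion. They also give $\bar z(t)\preceq z_0$ for $\theta\le\theta_0$, and $\bar z(t)\preceq z_1$ for $\theta\ge\theta_0$. Finally, $\min\{z_0,z_1\}=\min\{z_0,h\}\preceq\bar z(t)$ for all $\theta$. The second assertion follows.
\end{proof}

\section{Stabilization without measurements}\label{S:open}
We now prove part (i) of the Main Result. The target may touch the obstacle in any way.

\begin{theorem}\label{T:open}
Let Assumption~\ref{A:data} hold, let $\Psi$ be the actuator of Section~\ref{S:act}, and let $0<\mu<\mu_*(\omega)$ and $\rho,\eps>0$. There is a locally bounded input $u$ on $[0,\infty)$ such that \eqref{openloop} holds, and such that $\sup_t\ex^{\mu t}\|w(t)-y(t)\|<\infty$ for every initial state.
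\end{theorem}

\begin{proof}
Take $\tau_0$ from Lemma~\ref{L:short} with $O=\omega$. Set $u=0$ on $[0,s_0]$, where $s_0>0$ satisfies $(\ex^{(\mu+\kappa)s_0}-1)\rho\le\eps/2$. On this interval, $\ex^{\mu t}\|z(t)\|\le\|z(0)\|+\eps/2$ whenever $\|z(0)\|\le\rho$.

Suppose that $u$ is defined on $[0,s_n]$, and consider all solutions with $\|z(0)\|\le\rho+n$. By Lemma~\ref{L:wp}, their values $z_0=z(s_n)$ form a set that is bounded in $V$ and hence precompact in $L^2$. Let $\eps_n>0$. Since $\Psi>0$ in $\omega$, there is $\beta$ such that $\|1_\omega(z_0+\beta\Psi)^-\|\le\eps_n$ on this set.

Apply Theorem~\ref{T:write} at time $s_n$, with tolerance $\eps_n$, a duration $\delta_n$, and $h=0$ in $\omega$. Then $z_1=-(z_0+\beta\Psi)^-$ in $\omega$ and $z_1=z_0$ elsewhere, so $|z_1|\le|z_0|$. Therefore
\[
\|z(t)\|\le\|z(s_n)\|+\eps_n\quad\text{on }[s_n,s_n+\delta_n],\qquad\|1_\omega z(s_n+\delta_n)\|\le2\eps_n .
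\]
Set $u=0$ from $s_n+\delta_n$ to $s_{n+1}\coloneqq s_n+\delta_n+\tau_0$. Use \eqref{dom} with $\tilde z=0$, and apply Lemma~\ref{L:short} to $1_{\Omega\setminus\omega}|z(s_n+\delta_n)|$. On this interval we get
\[
\|z(t)\|\le\ex^{-\mu(t-s_n-\delta_n)}\bigl(\|z(s_n)\|+\eps_n\bigr)+2\ex^{\kappa\tau_0}\eps_n .
\]
The norms $\|z(s_n)\|$ under consideration are bounded. So we can take $\eps_n$, and then $\delta_n$, small enough that
\[
\ex^{\mu t}\|z(t)\|\le\ex^{\mu s_n}\|z(s_n)\|+2^{-n-2}\eps\qquad\text{on }[s_n,s_{n+1}] .
\]
If $\|z(0)\|\le\rho$, this holds for every $n\ge0$, and summation gives \eqref{openloop}. For any other initial state it holds for all large $n$, which proves the last assertion.
\end{proof}

\begin{remark}\label{R:regions}
Let $\omega$ be the union of the actuator subdomains in \cite[Sect.~3.1]{KRR}. A function that vanishes in $\omega$ is orthogonal to those actuators. The divergence of the Poincar\'e-like constant stated there implies that $\mu_*(\omega)\to\infty$ with their number.

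If $\omega$ contains a relative neighborhood of each set $\Omega\cap\{x_1=r\}$, $r\in\mathbb Q$, then every $v\in V$ vanishing in $\omega$ is zero. Hence $\mu_*(\omega)=+\infty$. Such a set $\omega$ can have arbitrarily small measure, and one actuator then serves for all rates.
\end{remark}

\section{Sufficient data rates}\label{S:upper}
In this section and the next, Assumption~\ref{A:gap} holds. In particular $\xi_y=0$ and $\clU(t,s)=\ex^{-(t-s)L}$. Let $(\lambda_j,\phi_j)$ be the orthonormal Dirichlet eigenpairs of $L$ in $D$. Let $P_n$ be the orthogonal projection onto $E_n\coloneqq\operatorname{span}\{\phi_1,\dots,\phi_n\}$. Fix a connected component $\omega_0$ of $\omega$, let $\sigma$ be the second Dirichlet eigenvalue of $L$ in $\omega_0$, and let $k=\min\{j\mid\lambda_j>\sigma\}$.

\begin{theorem}\label{T:upper}
Let Assumptions~\ref{A:data} and~\ref{A:gap} hold, and let $\Psi$ be the actuator of Section~\ref{S:act}. For every $\mu>0$ we have $R(\mu)\le\sum_j(\mu-\lambda_j)^+$. If $d\ge2$, then $R(\mu)\le\sum_{j\le k}(\mu-\lambda_j)^+$.
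\end{theorem}

We prepare the proof with a series of lemmas. Two of them use the following unique continuation property (cf.~\cite{Lin}):
\begin{equation}\label{ucp}
\text{if }v\in L^2\text{ and }\ex^{-L}v\text{ vanishes in a ball }B\subset\Omega,\text{ then }v=0 .
\end{equation}
Indeed, $\Theta(\cdot,r)=\frac{\sinh(r\sqrt L)}{\sqrt L}\ex^{-L}v$ solves $\Delta_{x,r}\Theta=a\Theta$ in $\Omega\times\R$ and has zero Cauchy data on $B\times\{0\}$. By elliptic unique continuation it vanishes identically.

\subsection{Linear maps produced in open loop}
Let $\clS_T$ be the closure, in operator norm, of the set of products
\begin{equation}\label{word}
\ex^{-t_jL}1_{G_{j-1}}\ex^{-t_{j-1}L}\cdots1_{G_1}\ex^{-t_1L},\qquad t_i>0,\quad\sum_it_i=T,
\end{equation}
where the sets $G_i$ are measurable and $D\subset G_i\subset\Omega$. Its elements are compact and have norm at most $\ex^{\kappa T}$. Also $\clS_T1_G\clS_{T'}\subset\clS_{T+T'}$ for every such set $G$.

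For open $G\subset\Omega$, let $S_G(t)$ be the Dirichlet semigroup of $L$ in $G$, acting on $L^2$ by restriction and extension by zero. If $G\supset D$ has Lipschitz boundary, then
\begin{equation}\label{dirichlet}
S_G(T)\in\clS_T .
\end{equation}
To see this, note that the functions in $V$ vanishing a.e.\ outside $G$ form the space $H^1_0(G)$. Kato's product formula \cite{Kato} therefore states that $(\ex^{-tL/j}1_G)^j\to S_G(t)$ strongly. Since $\ex^{-\delta L}$ is compact, $\ex^{-\delta L}S_G(T-2\delta)\ex^{-\delta L}\in\clS_T$. As $\delta\to0$, these operators converge in norm to the compact operator $S_G(T)$.

\begin{lemma}\label{L:block}
Let $t_1,t_2,K,\eps>0$, and let $E\subset\omega$ be measurable. Put $M=K\|\ex^{-t_1L}\|_{L^2\to L^\infty}$. Suppose either that $\hat h=-M1_E$, or that $E=\omega$ and $\hat h\in L^\infty(\omega)$ is arbitrary. There are $C,r_0>0$ such that, for all $s\ge0$ and $0<r\le r_0$, some input on $[s,s+t_1+t_2]$ gives
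\[
\sup_t\|z(t)\|\le Cr,\qquad\bigl\|z(s+t_1+t_2)-\ex^{-t_2L}\bigl(1_{\Omega\setminus E}\,\ex^{-t_1L}z(s)+r\hat h\bigr)\bigr\|\le\eps r
\]
for every solution with $\|z(s)\|\le Kr$.
\end{lemma}

\begin{proof}
We first show that, with zero input and for $t$ in a compact interval $[t',t'']\subset(0,\infty)$,
\begin{equation}\label{quad}
\|z(s+t)-\ex^{-tL}z(s)\|\le C\|z(s)\|^2,
\end{equation}
where $C$ is independent of $s$. Let $c=c_0\ex^{-\kappa t''}$. The function $\ex^{-tL}\min\{z(s),c\}$ stays below $c_0\le\gamma$ for $t\le t''$, so it solves \eqref{err} with zero multiplier. By \eqref{dom},
\[
|z(s+t)-\ex^{-tL}z(s)|\le2\ex^{-tL}(z(s)-c)^+ .
\]
Now $\|(z(s)-c)^+\|_{L^1}\le\|z(s)\|^2/c$, and $\ex^{-tL}$ maps $L^1$ to $L^2$ boundedly, uniformly on $[t',t'']$. This proves \eqref{quad}.

Use zero input until time $s+t_1$. The states $z_0=z(s+t_1)$ form a bounded set in $V$. They satisfy $|z_0|\le Mr$ by \eqref{dom}, and $z_0=\ex^{-t_1L}z(s)+O(r^2)$ by \eqref{quad}.

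Apply Theorem~\ref{T:write} with $h=r\hat h$ in $E$ and $h=\gamma(s+t_1)$ elsewhere. This is allowed when $r\|\hat h\|_{L^\infty}\le c_0$. In the first case take $\beta=0$, which gives $z_1=1_{\Omega\setminus E}z_0+r\hat h$. In the second case take $\beta=\beta'r$. The same identity then holds up to an error of norm at most $r\|1_\omega(\hat h+M-\beta'\Psi)^+\|$. For large $\beta'$ this is an arbitrarily small multiple of $r$.

In Theorem~\ref{T:write}, take the tolerance to be a small multiple of $r$ and the duration $\delta\le t_2/2$ to be small. Use zero input for the remaining time. The conclusion follows from \eqref{stab}, \eqref{quad}, and the norm convergence $\ex^{-(t_2-\delta)L}\to\ex^{-t_2L}$.
\end{proof}

\begin{lemma}\label{L:realize}
Let $U\in\clS_T$ and $\eps>0$. There are $p\in L^2$ and $C,r_0>0$ such that, for all $s\ge0$ and $0<r\le r_0$, some input on $[s,s+T]$ gives
\[
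\sup_t\|z(t)\|\le Cr,\qquad\|z(s+T)-Uz(s)-rp\|\le\eps r
\]
for every solution with $\|z(s)\|\le r$.
\end{lemma}

\begin{proof}
By Lemma~\ref{L:block}, the operators $\ex^{-t_2L}1_G\ex^{-t_1L}$ have this property for every $\eps$. The property passes to a product $U_2U_1$. Indeed, realize $U_1$ with tolerance $\eps/(2+2\|U_2\|)$, obtaining $p_1$ and $C_1$. Then realize $U_2$ at radius $C_1r$ with tolerance $\eps/(2C_1)$, obtaining $p_2$. The resulting offset is $p=U_2p_1+C_1p_2$. Thus all products \eqref{word} have the property, and it passes to their norm limits.
\end{proof}

\subsection{From singular values to a code}

\begin{lemma}\label{L:code}
Let $U\in\clS_T$, $n\ge1$, and $\eps_T\coloneqq\ex^{-\mu(T+2)}/(3\ex^{2\kappa}+2)$. If $s_{n+1}(U)\le\eps_T$, then
\[
R(\mu)\le\frac1{T+2}\sum_{j=1}^n\log\Bigl(1+\frac{2\sqrt n\,s_j(U)}{\eps_T}\Bigr).
\]
\end{lemma}

\begin{proof}
Write $\eps=\eps_T$ and $\tau=T+2$. Take $p$ from Lemma~\ref{L:realize}. Place a grid of mesh $\eps/\sqrt n$ along the first $n$ left singular vectors of $U$, and shift it by $p$. This gives points $p_1,\dots,p_N$, with
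\[
N\le\prod_{j\le n}\bigl(1+2\sqrt n\,s_j(U)/\eps\bigr),
\]
such that each $Uv+p$ with $\|v\|\le1$ lies within $2\eps$ of some $p_i$. By \eqref{ucp} and duality, $\ex^{-L}L^\infty(\omega)$ is dense in $L^2$. So there are $\hat h_i\in L^\infty(\omega)$ with
\[
\|\ex^{-L}(1_D\ex^{-L}p_i+\hat h_i)\|\le\eps .
\]

Suppose that $\|z(s)\|\le r$, with $r$ small. The controller applies the input of Lemma~\ref{L:realize}. At time $s+T$ the coder sends an index $i$ with $\|z(s+T)-rp_i\|\le3\eps r$. The controller then applies the input of Lemma~\ref{L:block}, with $t_1=t_2=1$, $E=\omega$, $\hat h=\hat h_i$, and $K$ equal to the constant of Lemma~\ref{L:realize}. The result is
\[
\|z(s+\tau)\|\le(3\ex^{2\kappa}+2)\eps r=\ex^{-\mu\tau}r,\qquad\sup_{[s,s+\tau]}\|z\|\le Cr .
\]
There are finitely many $\hat h_i$, so $C$ and the admissible range of $r$ are independent of $s$ and $i$.

Start with zero input on $[0,2]$. Then repeat the cycle with $s=2+j\tau$ and $r=\ex^{2\kappa-j\mu\tau}\rho$ for $j\ge0$. The symbols are sent at the times $\tau,2\tau,\dots$, and \eqref{goal} holds for all small $\rho$.
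\end{proof}

\subsection{Reduction of the rank in dimension two and higher}
The next lemma is the only step in the proof of Theorem~\ref{T:upper} that uses $d\ge2$.

\begin{lemma}\label{L:kill}
Let $d\ge2$ and $N\ge1$. There are $T_0>0$ and a subspace $E'\subset E_N$ of codimension at most $k$ such that, for each $v\in E'$, some $U\in\clS_{T_0}$ satisfies $P_NUv=0$.
\end{lemma}

\begin{proof}
Let $\eta\coloneqq(\ex^{-L}\phi_1,\dots,\ex^{-L}\phi_N)\colon\Omega\to\R^N$. This map is continuous. By \eqref{ucp}, its values on any ball span $\R^N$. Fix $\sigma'\in(\sigma,\lambda_k)$.

\textbf{Two interlaced cavities.} By Courant's theorem, a second Dirichlet eigenfunction in $\omega_0$ has exactly two nodal domains $\omega_\pm$. Each has first eigenvalue $\sigma$, and their union is dense in $\omega_0$. As $\omega_0$ is connected, they have a common boundary point in $\omega_0$. Choose functions in $C_c^\infty(\omega_\pm)$ with Rayleigh quotients below $\sigma'$. Let $B\Subset\omega_0$ be a ball around the common boundary point that misses their supports.

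Pick $x_1^+,\dots,x_N^+\in B$ such that the vectors $\eta(x_i^+)$ form a basis. Pick $x_i^-\in B$ close to $x_i^+$, with all $2N$ points distinct. If they are close enough, then
\begin{equation}\label{hull}
0\in\operatorname{int}\operatorname{conv}\{\eta(x_i^+),\,-\eta(x_i^-)\mid1\le i\le N\}.
\end{equation}

For $d\ge2$, the compactly supported diffeomorphisms of $B$ act transitively on ordered $2N$-tuples of distinct points. Both $\omega_+$ and $\omega_-$ meet $B$. Hence there is such a diffeomorphism $\Phi$, extended by the identity, with $x_i^\pm\in\Phi(\omega_\pm)$ for all $i$. The sets $\Phi(\omega_\pm)$ are disjoint, open, and connected.

Choose smooth connected open sets $\mathcal O_\pm\Subset\Phi(\omega_\pm)$ that contain the points $x_i^\pm$ and the supports of the respective test functions. Their first Dirichlet eigenvalues satisfy $\sigma_\pm<\sigma'$. Let $\varphi_\pm>0$ be the corresponding normalized eigenfunctions. Let $K_\pm\subset\mathcal O_\pm$ be unions of small disjoint closed balls around the $x_i^\pm$. By \eqref{hull}, the set
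\[
\mathcal Z\coloneqq\Bigl\{\int_{K_+}m\eta\dd x-\int_{K_-}m\eta\dd x\Bigm|m\text{ measurable},\ 0\le m\le1\Bigr\}
\]
is a neighborhood of $0$ in $\R^N$.

\textbf{Storing both signs.} Define
\[
E'\coloneqq\{v\in E_N\mid\ex^{-L}v\text{ is orthogonal to }\phi_1,\dots,\phi_{k-1}\text{ and to }1_{\mathcal O_+\cup\mathcal O_-}\}.
\]
Let $v\in E'$ with $\|v\|=1$, and put $g=\ex^{-L}v$. By \eqref{ucp}, $g$ vanishes identically in neither cavity. It has mean zero on their union, so it takes both signs there. Consequently it takes a positive value in one cavity and a negative value in the other. After replacing $v$ by $-v$ if necessary, we have
\begin{equation}\label{signs}
(g^+,\varphi_+)\ge c_1,\qquad(g^-,\varphi_-)\ge c_1 .
\end{equation}
By compactness of the unit sphere of $E'$, the constant $c_1>0$ can be chosen independently of $v$.

Set $G=D\cup\mathcal O_+\cup\mathcal O_-$ and $G_1=D\cup(\mathcal O_+\cap\{g>0\})\cup(\mathcal O_-\cap\{g<0\})$. The three parts of $G$ have disjoint closures, so
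\[
S_G(t)1_{G_1}g=v_0+v_+-v_-,\qquad v_0=S_D(t)g,\quad v_\pm=S_{\mathcal O_\pm}(t)g^\pm .
\]
The definition of $E'$ gives $\|v_0\|\le\ex^{\kappa-\lambda_kt}$. As $t\to\infty$, the functions $\ex^{\sigma_\pm t}v_\pm$ converge to $(g^\pm,\varphi_\pm)\varphi_\pm$ in $L^\infty$, uniformly in $v$. By \eqref{signs}, there is $c_2>0$ such that $v_\pm\ge c_2\ex^{-\sigma't}$ on $K_\pm$ for all large $t$, again uniformly in $v$.

\textbf{Cancellation.} These lower bounds show that
\[
\Bigl\{\int_\omega m\,(v_+-v_-)\,\eta\dd x\Bigm|0\le m\le1\Bigr\}\supset c_2\ex^{-\sigma't}\mathcal Z .
\]
Since $\lambda_k>\sigma'$, we can fix $t$, independently of $v$, so that this set contains $-\int v_0\eta\dd x$. By Lyapunov's convexity theorem, the corresponding $m$ can be taken to be the indicator function of a set $E\subset\omega$. With $G_2=D\cup E$, define
\[
U\coloneqq\ex^{-L}\,1_{G_2}\,S_G(t)\,1_{G_1}\,\ex^{-L}.
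\]
By \eqref{dirichlet}, $U\in\clS_{T_0}$ with $T_0=t+2$. The vector with components $(Uv,\phi_j)$, $j\le N$, equals $\int_{G_2}(v_0+v_+-v_-)\eta\dd x=0$.
\end{proof}

\begin{lemma}\label{L:rank}
Let $d\ge2$, $n\ge1$, and $\Lambda>0$. For all sufficiently large $t$ there is $Y\in\clS_t$ with $s_{k+1}(YP_n)\le\ex^{-\Lambda t}$.
\end{lemma}

\begin{proof}
Choose $N\ge n$ with $\lambda_{N+1}>2n(\Lambda+\kappa)$, and take $T_0$ and $E'$ from Lemma~\ref{L:kill}. For large $t$ write $t=n(T_0+t')$, where $t'\ge t/(2n)$.

Starting from $F_0=E_n$, we define subspaces $F_i\subset E_N$ and operators $U_i\in\clS_{T_0}$ for $1\le i\le n$. If $\dim F_{i-1}>k$, choose a nonzero $v\in F_{i-1}\cap E'$ and an operator $U_i$ with $P_NU_iv=0$. Otherwise take $U_i=\ex^{-T_0L}$. In both cases set $F_i=S_D(t')P_NU_iF_{i-1}$. The dimension never increases, and it drops as long as it exceeds $k$. Thus $\dim F_n\le k$.

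Let $Y=S_D(t')U_n\cdots S_D(t')U_1\in\clS_t$. Let $Y'$ be the same product with each $S_D(t')$ replaced by $S_D(t')P_N$. The range of $Y'P_n$ is $F_n$. Telescoping gives
\[
s_{k+1}(YP_n)\le\|Y-Y'\|\le n\,\ex^{\kappa t}\,\ex^{-\lambda_{N+1}t'},
\]
and this is at most $\ex^{-\Lambda t}$ for large $t$.
\end{proof}

The vectors $v$ above serve only to design $Y$. The operator $Y$, and the input that produces it, do not depend on the state of the system.

\begin{proof}[Proof of Theorem~\ref{T:upper}]
Choose $n\ge1$ with $\lambda_{n+1}>\mu$. The operator $S_D(T)\in\clS_T$ has singular values $\ex^{-\lambda_jT}$. Applying Lemma~\ref{L:code} and letting $T\to\infty$ proves the first assertion.

Let $d\ge2$. For $\theta\in(0,1)$ put $\lambda_j^\theta=(1-\theta)\lambda_j-\theta\kappa$, and take $\theta$ so small that $\lambda^\theta_{n+1}>\mu$. For large $T$, Lemma~\ref{L:rank} provides $Y\in\clS_{\theta T}$ with $s_{k+1}(YP_n)\le\ex^{-(\mu+\kappa+1)T}$. Let $U=YS_D((1-\theta)T)\in\clS_T$. Then $s_j(U)\le\ex^{-\lambda_j^\theta T}$ for all $j$. Splitting $Y=YP_n+Y(1-P_n)$, we also find
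\[
s_{k+1}(U)\le\ex^{-(\mu+1)T}+\ex^{-\lambda_{n+1}^\theta T}\le\eps_T
\]
for large $T$. Apply Lemma~\ref{L:code} with $k$ in place of $n$, and let $T\to\infty$. This gives $R(\mu)\le\sum_{j\le k}(\mu-\lambda_j^\theta)^+$. Finally let $\theta\to0$.
\end{proof}

\section{Necessary data rates}\label{S:lower}
The following theorem, together with Theorem~\ref{T:upper}, proves \eqref{main1} and \eqref{main2}.

\begin{theorem}\label{T:lower}
Let Assumptions~\ref{A:data} and~\ref{A:gap} hold, and let $\mu>0$. The following bounds are valid even if the controller may apply any locally square integrable forcing that vanishes outside $\omega$.
\begin{itemize}
\item[(a)] In every dimension, $R(\mu)\ge(\mu-\lambda_1)^+$.
\item[(b)] If $d=1$, then $R(\mu)\ge\sum_j(\mu-\lambda_j)^+$.
\item[(c)] Let $d\ge2$, $x_0\in\Omega$, and $\alpha_n<\alpha_{n+1}$. There is a ball $B$ centered at $x_0$, independent of $\mu$, such that $R(\mu)\ge n(\mu-\alpha_n-1)$ whenever $\omega\subset B$.
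\end{itemize}
\end{theorem}

Part (c) shows that the number of terms in the upper bound \eqref{main2} must tend to infinity as $\omega$ shrinks to a point.

\subsection{A determinant bound}
Let $D'\Subset D$ be a smooth open set. Let $(\lambda_j',\phi_j')$ be its orthonormal Dirichlet eigenpairs, with each eigenfunction supported in one component. We consider the equations
\begin{equation}\label{linQ}
\dot v+Lv+Qv=0,\quad v|_\Gamma=0,\qquad0\le Q\in L^\infty(\Omega\times(0,T)),\quad Q=0\text{ in }D'\times(0,T).
\end{equation}

\begin{lemma}\label{L:det}
Suppose that $n=1$ or $d=1$. Let $v_1,\dots,v_n$ solve \eqref{linQ} with the same $Q$ and with $v_i(0)=\phi_i'$. Then
\[
\det\bigl[(v_i(T),\phi_j')\bigr]_{i,j\le n}\ge\ex^{-(\lambda_1'+\dots+\lambda_n')T}.
\]
\end{lemma}

\begin{proof}
For $n=1$ we may assume that $\phi_1'\ge0$. The maximum principle gives first $v_1\ge0$ in $\Omega$, and then $v_1\ge\ex^{-\lambda_1't}\phi_1'$ in $D'$.

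For $d=1$ we follow \cite{KM}. On $\Sigma=\{x\in\Omega^n\mid x_1<\dots<x_n\}$ put $\Upsilon(x,t)=\det[v_i(x_j,t)]$. This function vanishes on $\partial\Sigma$ and solves
\[
\partial_t\Upsilon-\Delta_x\Upsilon+\sum_j\bigl(a(x_j)+Q(x_j,t)\bigr)\Upsilon=0 .
\]
The functions $\phi_1',\dots,\phi_n'$ consist of the first $n_l$ eigenfunctions of the $l$-th interval of $D'$, for some numbers $n_l\ge0$. Let $\Sigma'\subset\Sigma$ be the set of configurations with exactly $n_l$ points in the $l$-th interval, for every $l$. Then $\Upsilon_0\coloneqq\Upsilon(\cdot,0)$ vanishes outside $\Sigma'$. In $\Sigma'$ it is, up to sign, the product of the determinants belonging to the single intervals.

Each of these determinants has one sign. Indeed, it is the lowest antisymmetric eigenfunction on a cube, and hence the first Dirichlet eigenfunction of the ordered simplex. Changing the sign of $\phi_1'$ if necessary, we may assume that $\Upsilon_0\ge0$.

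Thus $\Upsilon_0$ is a nonnegative Dirichlet eigenfunction in $\Sigma'$ with eigenvalue $\lambda'=\lambda_1'+\dots+\lambda_n'$. The terms $Q(x_j,t)$ vanish in $\Sigma'$. As in the case $n=1$, we obtain $\Upsilon\ge\ex^{-\lambda't}\Upsilon_0$. Andr\'eief's identity now gives
\[
\det\bigl[(v_i(T),\phi_j')\bigr]=\int_\Sigma\Upsilon(\cdot,T)\,\Upsilon_0\dd x\ge\ex^{-\lambda'T}\int_\Sigma\Upsilon_0^2\dd x=\ex^{-\lambda'T}.\qedhere
\]
\end{proof}

\subsection{Counting the controls}

\begin{proof}[Proof of Theorem~\ref{T:lower}]
Let $R$ be achievable, with constant $C$ in \eqref{goal}. Fix $D'$ as above and bounded orthonormal functions $\varphi_1,\dots,\varphi_n$, to be specified below. Consider the initial errors $z(0)=\sum_jc_j\varphi_j$, with $\mathbf c$ in the closed ball $B_\rho\subset\R^n$. For small $\rho$ they lie below $\gamma(0)$.

For $T>0$ and a forcing $g$, let $\mathcal A=\mathcal A(g,T)$ be the set of those $\mathbf c\in B_\rho$ for which $\|z(t)\|\le C\rho\,\ex^{-\mu t}$ on $[0,T]$. It is compact by \eqref{stab}. The controller uses at most $\ex^{RT}$ different forcings on $[0,T]$, and the corresponding sets cover $B_\rho$. Hence one of them satisfies
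\begin{equation}\label{count}
|\mathcal A|\ge\ex^{-RT}|B_\rho| .
\end{equation}

\textbf{Penalization.} Let $\varpi(r)=(r^+)^2/(1+r^+)$. This is a $C^1$ function with $0\le\varpi'\le1$. Let $z_m$ solve
\[
\dot z_m+Lz_m+m\varpi(z_m-\gamma)=g,\qquad z_m|_\Gamma=0,\qquad z_m(0)=z(0).
\]
Write $r=z_m-\gamma$, and let $\varpi^{-1}$ be the inverse of $\varpi$ on $[0,\infty)$. Complementarity gives
\[
(m\varpi(r)-\xi)(z_m-z)\ge(m\varpi(r)-\xi)\,r\ge-\xi\,\varpi^{-1}(\xi/m).
\]
Since $\varpi^{-1}(t)\le1+t$, the last term tends to zero in $L^1(\Omega\times(0,T))$ by dominated convergence. The energy estimate then shows that $z_m\to z$ in $C([0,T];L^2)$. The convergence is uniform in $\mathbf c\in B_\rho$, because the maps $\mathbf c\mapsto z_m$ are uniformly Lipschitz. Fix $m$ such that
\[
\|z_m(t)\|\le2C\rho\,\ex^{-\mu t}\qquad\text{for }t\le T\text{ and }\mathbf c\in\mathcal A .
\]

In $D$ we have $g=0$, so $\dot z_m+Lz_m\le0$ there. By the local maximum principle \cite[Ch.~VI]{Lie}, for $\mathbf c\in\mathcal A$,
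\[
\sup_{D'\times(0,T)}z_m\le C_1\Bigl(\sup_t\|z_m(t)\|+\|z(0)\|_{L^\infty}\Bigr)\le C_2\rho,
\]
where $C_2$ is independent of $\rho,T,g$, and $m$. We fix $\rho$ with $C_2\rho<c_0$. The penalty is then inactive in $D'$ for all $\mathbf c\in\mathcal A$.

It follows that the difference of two functions $z_m$ with data in $\mathcal A$ solves an equation of the form \eqref{linQ}. At a point of $\mathcal A$, the derivatives $\partial z_m/\partial c_i$ also solve \eqref{linQ}, with the common potential $Q=m\varpi'(z_m-\gamma)$.

\textbf{Parts (a) and (b).} Take $\varphi_j=\phi_j'$, with $n=1$ if $d\ge2$. Consider the Lipschitz map
\[
\mathbf c\mapsto\bigl((z_m(T),\phi_j')\bigr)_{j\le n}.
\]
Lemma~\ref{L:det}, applied to the equation for a difference, shows that this map is injective on $\mathcal A$. Applied to the derivatives, it shows that the Jacobian is at least $\ex^{-(\lambda_1'+\dots+\lambda_n')T}$ there. The image of $\mathcal A$ lies in a ball of radius $2C\rho\,\ex^{-\mu T}$. By the area formula,
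\[
|\mathcal A|\le(2C)^n\,|B_\rho|\,\exp\Bigl(-T\sum_{j\le n}(\mu-\lambda_j')\Bigr).
\]
Compare this with \eqref{count} and let $T\to\infty$. We obtain $R\ge\sum_{j\le n}(\mu-\lambda_j')$. As $D'$ exhausts $D$, we have $\lambda_j'\to\lambda_j$. Since $R\ge0$, and since $n$ is arbitrary for $d=1$, both assertions follow.

\textbf{Part (c).} Take for $\varphi_j$ the first $n$ Dirichlet eigenfunctions in $\Omega$, and let $\Pi$ be the orthogonal projection onto their span. Points have zero capacity for $d\ge2$. So we can choose a smooth $D'\Subset\Omega\setminus\{x_0\}$ with
\[
\|\ex^{-L}-S_{D'}(1)\|\le\delta\coloneqq\tfrac14(\ex^{-\alpha_n}-\ex^{-\alpha_{n+1}}).
\]
Let $B$ be a ball around $x_0$ whose closure misses $\overline{D'}$. If $\omega\subset B$, then $D'\Subset D$.

Let $U$ be the evolution operator of \eqref{linQ} over a unit time interval. On nonnegative functions, $S_{D'}(1)\le U\le\ex^{-L}$. Hence $\|U-\ex^{-L}\|\le\delta$. If $\|(1-\Pi)v\|\le\|\Pi v\|$, then
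\[
\|(1-\Pi)Uv\|\le(\ex^{-\alpha_{n+1}}+2\delta)\|\Pi v\|=(\ex^{-\alpha_n}-2\delta)\|\Pi v\|\le\|\Pi Uv\| .
\]
This cone is therefore invariant, and within it $\|\Pi Uv\|\ge\ex^{-\alpha_n-1}\|\Pi v\|$. Apply this to the difference of two functions $z_m$ with data in $\mathcal A$. For integer $T$ we get
\[
\operatorname{diam}\mathcal A\le4C\rho\,\ex^{-(\mu-\alpha_n-1)T}.
\]
Together with \eqref{count}, this gives $R\ge n(\mu-\alpha_n-1)$.
\end{proof}

\begin{remark}[Necessity of large inputs]\label{R:large}
Keep Assumption~\ref{A:gap} and the actuator $\Psi$, but require that $|u|\le\bar u$, with $\bar u$ independent of $t$ and $\rho$. Then every achievable rate is at least $R_{\rm lin}(\mu)$.

To see this, take initial errors in the span of the eigenfunctions in $\Omega$ with $\alpha_j<\mu$. We have $\dot z+Lz\le\bar u\Psi$, and $\Psi\in L^d(\Omega)$. Heat kernel bounds over time intervals of length at most $\delta\le1$, together with \eqref{goal}, give
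\[
z\le C'\bigl(\rho\,\delta^{-d/4}+\delta^{1/2}\bigr)
\]
at all times. Choosing first $\delta$ and then $\rho$ small, we get $z<c_0$. These solutions never touch the obstacle, so they solve the linear equation. For a fixed input, their coordinates at time $T$ are an affine function of $\mathbf c$, with determinant $\exp(-T\sum_{\alpha_j<\mu}\alpha_j)$. Now \eqref{count} yields $R\ge R_{\rm lin}(\mu)$. The same count proves the bound \eqref{Rlin} for the equation without an obstacle.
\end{remark}

\end{document}
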